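# Convex Identification with Prior Knowledge of the Region of Attraction beyond Quadratic Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a nonlinear system when a compact subset of the region of attraction (ROA) of an equilibrium is known. Khosravi and Smith gave a convex method for this problem under the assumption that a quadratic Lyapunov function exists. We show that the dynamics and the Lyapunov function can still be found by one finite-dimensional convex program when the Lyapunov function is only star-shaped, that is, increasing along rays. Its sublevel sets need not be convex. The constraints involve no unknown constants, and every feasible point certifies that the given set lies in the ROA of the model. The star-shaped class is maximal: up to closure, no convex family of stable implicit models that contains the quadratic family represents more systems. Finally, an arbitrarily slowly growing number of these programs removes the assumption on the Lyapunov function altogether. The resulting estimate is certified for every data set, and it converges at the optimal nonparametric rate for every exponentially stable system of the given Sobolev smoothness.

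## 1 Introduction

A model fitted to a few trajectories may diverge from states at which the real system is known to be safe. It is therefore natural to build knowledge of the region of attraction (ROA) into the identification. The obstacle is that the Lyapunov inequality $\nabla V^{\mathsf T}f<0$ is bilinear in the unknown vector field $f$ and the unknown certificate $V$.

When $V$ is fixed, the inequality is linear side information of the kind treated in [2]. In [1], Khosravi and Smith leave a quadratic $V=\frac12x^{\mathsf T}Px$ free, reduce the inequality to a finite grid, and obtain a convex kernel method by substituting $g=Pf$. The admissible mesh in [1, Theorem 1] depends on $\|P\|$ and on derivative bounds for the field being estimated. Its conclusion is the Lyapunov inequality on the given set, which proves attraction only for sublevel sets inside that set. In [3], implicit models yield a convex set of incrementally stable discrete-time systems, which contains the quadratically stable ones and admits some non-quadratic certificates. Gradient flows are treated convexly in [4].

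General Lyapunov functions have been learned jointly with the dynamics by non-convex methods. In [5], a neural vector field is projected using an input-convex network. In [6], this design is extended to bounded regions of attraction and shown to be a universal approximator. In [7], polynomial dynamics and a certificate of boundedness are found by alternating between two semidefinite programs, and in [8] a mixed-integer program is used. To our knowledge, no jointly convex formulation was known even for the class of all convex Lyapunov functions.

In this paper, we improve the result of [1] in three ways.

1. One convex set of parameters represents *exactly* the systems with a star-shaped Lyapunov function. Finitely many explicit constraints certify the ROA, and the resulting program satisfies an oracle inequality for every data set (Theorems 1–3).
2. Repeating the program in several coordinate systems covers *every* exponentially stable system in the hypothesis space, at the optimal statistical rate (Theorem 6).
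3. The star-shaped class is, up to closure, the largest class that any convex extension of the formulation in [1] by implicit models can represent (Theorem 7).

Several ingredients are borrowed. The implicit model follows [1,3], writing a gradient as $P(x)x$ goes back to the variable gradient method [10], and our decrease condition is of Zubov type [11]. The tightening of sampled constraints by a multiple of the kernel norm is due to Aubin-Frankowski and Szabó [9]. The proof of maximality uses the principle that a cone field without closed curves has a Lyapunov function [12], and we prove the version that we need.

## 2 Notations and Preliminaries

Let $n\ge2$, and let $\mathcal X$ be the closed unit ball of $\mathbb R^n$, with interior $\mathcal X^o$ and boundary $\partial\mathcal X$. The Euclidean norm is $|\cdot|$. Matrices and derivatives carry operator norms, and $\|\cdot\|_\infty$ is the supremum over $\mathcal X$. The set of symmetric matrices is $\mathbb S^n$, and $A\succeq B$ means that $A-B$ is positive semidefinite. We often use
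$$
|u(x)|\le\|\mathrm Du\|_\infty|x|\qquad\text{for }u\in C^1(\mathcal X)\text{ with }u(0)=0. \tag{1}
$$

Fix an integer $s>n/2+2$. The Sobolev space $H^s$ on $\mathcal X$ is given the equivalent norm of the reproducing kernel Hilbert space of a Matérn kernel $k$, and likewise for $H^{s+1}$. Vector- and matrix-valued functions are treated entrywise. The space $H^s$ is an algebra, contains the polynomials, and embeds in $C^2(\mathcal X)$. Composition with a smooth diffeomorphism of $\mathcal X$ is a bounded operator on it. If $M\in H^s$ is matrix-valued and $|\det M|\ge a>0$, then $\|M^{-1}\|_{H^s}$ is bounded in terms of $a$ and $\|M\|_{H^s}$. The hypothesis space is
$$
\mathcal F:=\{f\in H^s(\mathcal X,\mathbb R^n)\mid f(0)=0\}.
$$

Two published estimates are used in Section 4.4.

* **Entropy bound** [14]. For $\epsilon>0$, the unit ball of $H^s$ is covered by at most $\exp(C\epsilon^{-n/s})$ balls of radius $\epsilon$ in $\|\cdot\|_\infty$.
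* **Sampling inequality** [15]. There are $C,\varrho_0>0$ with the following property. If every point of $\mathcal X$ is within $\varrho\le\varrho_0$ of $\{x_1,\dots,x_m\}\subset\mathcal X$, then every $u\in H^s$ satisfies
$$
\|u\|_{L^2}^2\le C\Big(\varrho^{2s}\|u\|_{H^s}^2+\varrho^n\sum_{i=1}^m|u(x_i)|^2\Big). \tag{2}
$$

## 3 Problem Statement

Consider $\dot x=f(x)$ with an unknown $f\in\mathcal F$, where the state is scaled so that the trajectories of interest stay in $\mathcal X$. Let $\Omega_{\rm ROA}(f)$ be the set of points whose trajectories remain in $\mathcal X^o$ and tend to the origin. A compact set $\Omega\subseteq\mathcal X$ containing a neighborhood of the origin is known. The prior knowledge is that $f$ belongs to
$$
\mathcal S_{\exp}(\Omega):=\{f\in\mathcal F\mid \mathrm Df(0)\text{ is Hurwitz and }\Omega\subseteq\Omega_{\rm ROA}(f)\}.
$$
The data are pairs $(x_i,y_i)$, $i=1,\dots,m$, where $x_i\in\mathcal X$ and $y_i$ approximates $f(x_i)$. The points $x_i$ are arbitrary and may lie on a few trajectories. We write $\|u\|_m^2:=\frac1m\sum_i|u(x_i)|^2$, and we use the same notation for lists of $m$ vectors.

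**Problem.** *Using convex optimization, find an estimate $\hat f$ that belongs to $\mathcal S_{\exp}(\Omega)$ for every data set and is close to $f$ when the prior knowledge is correct.*

The next definition describes the certificates that a single convex program will search over.

**Definition 1.** A function $V\in C^2(\mathcal X)$ is *star-shaped* if $V(0)=0$, $\nabla V(0)=0$, and $x^{\mathsf T}\nabla V(x)\ge a|x|^2$ on $\mathcal X$ for some $a>0$. Consider the inequality
$$
\nabla V(x)^{\mathsf T}f(x)\le-\epsilon|x|^2. \tag{3}
$$

* $\mathcal S_{\rm L}(\Omega)$ is the set of $f\in\mathcal F$ for which (3) holds on $\Omega$, for some star-shaped $V$ and some $\epsilon>0$.
* $\mathcal S_{\rm R}(\Omega)$ is the set of $f\in\mathcal F$ for which (3) holds on $\{V\le c\}$, for some star-shaped $V$, some $\epsilon>0$, and a level $c$ with $V<c$ on $\Omega$ and $V>c$ on $\partial\mathcal X$.

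Case L, with $V$ restricted to quadratic forms, is the stability property that is assumed and certified in [1]. Case R certifies the attraction of all of $\Omega$, which need not be invariant, and leaves the dynamics outside $\{V\le c\}$ free. In case R we always assume $\Omega\subset\mathcal X^o$. The symbol $\bullet$ stands for either L or R.

Every convex $V\in C^2$ with $V(0)=0$, $\nabla V(0)=0$ and a positive definite Hessian at the origin is star-shaped.

## 4 Main Results: Identification Method

### 4.1 An Exact Convex Formulation

The decision variable is
$$
\theta=(S,g,\tau,c)\in\Theta:=H^{s+1}(\mathcal X,\mathbb S^n)\times\mathcal F\times\mathbb R\times\mathbb R,
$$
with the product Hilbert norm $\|\theta\|$. Let $\Gamma(x)$ be the matrix whose $l$-th row is $x^{\mathsf T}\partial_lS(x)$. Put $\Lambda(x):=\sum_lx_l\partial_lS(x)$ and $\Pi(x):=|x|^2I-xx^{\mathsf T}$, and define
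$$
V_\theta(x):=\tfrac12x^{\mathsf T}S(x)x,\qquad P_\theta:=S+\tfrac12(\Gamma+\Gamma^{\mathsf T}-\Lambda)+\tau\Pi .
$$
The matrix $P_\theta$ is symmetric, and $\theta\mapsto P_\theta$ is a bounded linear map into $H^s$. Since $\Gamma^{\mathsf T}x=\Lambda x$ and $\Pi x=0$, we have
$$
P_\theta(x)x=S(x)x+\tfrac12\Gamma(x)x=\nabla V_\theta(x). \tag{4}
$$
When $P_\theta$ is invertible, the model is $f_\theta:=P_\theta^{-1}g$. By (4), its Lie derivative is linear in $\theta$:
$$
\nabla V_\theta(x)^{\mathsf T}f_\theta(x)=x^{\mathsf T}g(x). \tag{5}
$$

To treat the origin like any other point, we attach a direction to each state. For $A\subseteq\mathcal X$, let
$$
\hat A:=\{(x,u)\mid x\in A,\ |u|=1,\ x=|x|u\},
$$
with the metric $|x-x'|+|u-u'|$. On the compact set $\hat{\mathcal X}$, define the continuous function
$$
q_\theta(x,u):=\int_0^1u^{\mathsf T}\mathrm Dg(tx)u\,dt=\begin{cases}x^{\mathsf T}g(x)/|x|^2,&x\ne0,\\ u^{\mathsf T}\mathrm Dg(0)u,&x=0.\end{cases}
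$$
The constraint functions $\phi_j(z,\theta)$, where $z=(x,u)$, and their domains are
$$
\begin{array}{ll}
\phi_1=\lambda_{\min}(P_\theta(x)),&A_1=\mathcal X,\\
\phi_2=-q_\theta(z),&A_2=\Omega,\\
\phi_3=V_\theta(x)-c-q_\theta(z),\qquad&A_3=\mathcal X,\\
\phi_4=c-V_\theta(x),&A_4=\Omega,\\
\phi_5=V_\theta(x)-c,&A_5=\partial\mathcal X.
\end{array}
$$
Each $\phi_j$ is concave and positively homogeneous in $\theta$. With $J_{\rm L}:=\{1,2\}$ and $J_{\rm R}:=\{1,3,4,5\}$, the set
$$
\mathcal K_\bullet:=\{\theta\in\Theta\mid\phi_j(z,\theta)\ge1\ \text{ for all } j\in J_\bullet,\ z\in\hat A_j\}
$$
is therefore convex.

**Theorem 1.** *We have $\{f_\theta\mid\theta\in\mathcal K_\bullet\}=\mathcal S_\bullet(\Omega)$. Moreover, $\mathcal S_{\rm R}(\Omega)\subseteq\mathcal S_{\exp}(\Omega)$.*

*Proof.* Let $\theta\in\mathcal K_\bullet$. Since $P_\theta\succeq I$, we have $f_\theta\in\mathcal F$, and (4) gives $x^{\mathsf T}\nabla V_\theta\ge|x|^2$. In case L, $q_\theta\le-1$ over $\Omega$. In case R, $q_\theta\le V_\theta-c-1\le-1$ over $\{V_\theta\le c\}$, and $\phi_4,\phi_5$ give the conditions on the level. By (5), $f_\theta\in\mathcal S_\bullet(\Omega)$.

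Let $f\in\mathcal S_{\rm R}(\Omega)$. The set $\{V\le c\}$ is a compact, forward invariant subset of $\mathcal X^o$ containing $\Omega$. Since $V$ lies between two positive multiples of $|x|^2$, (3) gives exponential convergence on this set. Exponential stability implies that $\mathrm Df(0)$ is Hurwitz [17, Corollary 4.3]. Hence $f\in\mathcal S_{\exp}(\Omega)$.

It remains to represent a given $f\in\mathcal S_\bullet(\Omega)$ with certificate $V$.

*Step 1: rescaling the levels in case R.* Choose $c_0$ with $\max_\Omega V<c_0<c$. By (1), $\nabla V^{\mathsf T}f\le C|x|^2$ on $\mathcal X$ for some $C>0$. For $b>0$, put $W:=1-e^{-bV}$ and $c':=1-e^{-bc_0}$. Then $W$ is star-shaped, $W<c'$ on $\Omega$, and $W>c'$ on $\partial\mathcal X$. For $x\neq0$,
$$
\frac{\nabla W^{\mathsf T}f}{|x|^2}-(W-c')=e^{-bV}\Big[b\,\frac{\nabla V^{\mathsf T}f}{|x|^2}+1-e^{b(V-c_0)}\Big].
$$
The bracket is at most $1-b\epsilon$ on $\{V\le c\}$, and at most $bC+1-e^{b(c-c_0)}$ elsewhere. For large $b$, both bounds are below $-1$. After renaming $(W,c')$ as $(V,c)$, there is $\eta>0$ such that
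$$
\nabla V^{\mathsf T}f\le|x|^2(V-c-\eta)\ \text{ on }\mathcal X,\qquad V<c\ \text{ on }\Omega,\qquad V>c\ \text{ on }\partial\mathcal X. \tag{6}
$$
In case L, we keep $V$ and set $c=0$.

*Step 2: the choice of $S$.* Perturb $V$ by a $C^2$-small function that vanishes at the origin together with its gradient. By (1), this preserves star-shapedness, (3) on $\Omega$ in case L, and (6) in case R, with smaller constants $a,\epsilon,\eta$. Polynomials are dense in $C^2(\mathcal X)$, so we may assume that $V$ is a polynomial. Then
$$
S(x):=2\int_0^1(1-t)\nabla^2V(tx)\,dt
$$
is polynomial and $V=\frac12x^{\mathsf T}Sx$.

*Step 3: the choice of $\tau$.* We use the argument of Finsler's lemma. Let $N$ be the matrix $P_\theta$ for this $S$ and $\tau=0$. On the compact set $\{(x,v)\mid x\in\mathcal X,\ |v|=1\}$, the function $v^{\mathsf T}\Pi(x)v$ is nonnegative, and it vanishes only when $x$ is a multiple of $v$. At such points $v^{\mathsf T}N(x)v\ge a$. This follows from (4) when $x\ne0$, and by continuity when $x=0$.

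Thus $v^{\mathsf T}Nv>0$ on an open neighborhood of the zero set. Outside that neighborhood, $v^{\mathsf T}\Pi v$ has a positive lower bound. Hence $P:=N+\tau\Pi$ is positive definite on $\mathcal X$ for large $\tau$.

*Step 4: the choice of $g$.* Put $g:=Pf\in\mathcal F$ and $\theta:=(S,g,\tau,c)$, so that $f_\theta=f$. By (5) and the preceding steps, each $\phi_j$ with $j\in J_\bullet$ has a positive lower bound at the points of $\hat A_j$ with $x\neq0$. The bound extends to $x=0$ by continuity, because $\Omega$ contains a neighborhood of the origin. A large multiple of $\theta$ therefore lies in $\mathcal K_\bullet$, and it represents the same field. ∎

**Remark 1.** For constant $S$ and $\tau=0$, we recover the substitution of [1]. The term $\tau\Pi$ changes neither $V_\theta$ nor its gradient. It makes the matrix inequality $P_\theta\succeq I$ lossless, even when the sublevel sets of $V_\theta$ are not convex.

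### 4.2 Finitely Many Constraints with Known Constants

Let $\kappa\ge1$ be such that
$$
\|\mathrm D^lS\|_\infty\le\kappa\|\theta\|,\qquad\|\mathrm D^lg\|_\infty\le\kappa\|\theta\|,\qquad l=0,1,2,\quad\theta\in\Theta .
$$
Such a constant is computed from the kernels alone, since the reproducing property gives $|\partial^\alpha u(x)|^2\le\partial_1^\alpha\partial_2^\alpha k(x,x)\|u\|_{H^s}^2$ for $|\alpha|\le2$.

**Definition 2.** A finite set $\mathcal Z\subset\hat{\mathcal X}$ is an *$h$-grid* if, for each $A\in\{\mathcal X,\Omega,\partial\mathcal X\}$, every point of $\hat A$ is within $h$ of $\mathcal Z\cap\hat A$.

The union of maximal $h$-separated subsets of the three sets is an $h$-grid. For $h\le1$ it has at most $C_nh^{-n}$ points, because $\hat{\mathcal X}$ is a Lipschitz image of the product of $[0,1]$ and the unit sphere. Given an $h$-grid, let $\mathcal K^h_\bullet$ be the closed convex set of $\theta\in\Theta$ satisfying
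$$
\phi_j(z,\theta)\ge1+8\kappa h\|\theta\|,\qquad j\in J_\bullet,\quad z\in\mathcal Z\cap\hat A_j. \tag{7}
$$

**Theorem 2.** *For every $h>0$, we have $\mathcal K_\bullet^h\subseteq\mathcal K_\bullet$. Conversely, if $\theta\in\mathcal K_\bullet$ and $16\kappa h\|\theta\|\le1$, then $2\theta\in\mathcal K^h_\bullet$ and $f_{2\theta}=f_\theta$.*

*Proof.* We bound Lipschitz constants in units of $\kappa\|\theta\|$. The constant of $S$ is at most $1$. Since $v^{\mathsf T}\Gamma(x)w=x^{\mathsf T}(\mathrm DS(x)v)w$ and $\Lambda(x)=\mathrm DS(x)x$, the constants of $\Gamma$, $\Gamma^{\mathsf T}$ and $\Lambda$ are at most $2$. The constant of $\tau\Pi$ is at most $4$. Hence $P_\theta$, and with it $\phi_1$, has constant at most $8$.

By (4), $V_\theta$ has constant at most $2$. The integral formula for $q_\theta$ gives
$$
|q_\theta(x,u)-q_\theta(x',u')|\le\kappa\|\theta\|\,(|x-x'|+2|u-u'|).
$$
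Thus every $\phi_j(\cdot,\theta)$ is $8\kappa\|\theta\|$-Lipschitz on $\hat{\mathcal X}$, and (7) implies $\phi_j\ge1$ on $\hat A_j$.

For the converse, $\phi_j(z,2\theta)\ge2\ge1+8\kappa h\|2\theta\|$. ∎

**Remark 2.** The certificate is valid for every mesh, and each system in $\mathcal S_\bullet(\Omega)$ is represented exactly once the mesh is fine enough. Feasibility can also be ensured in advance. In case L, let $\theta_0:=(I,-x,0,0)$. In case R, with $r:=\max_\Omega|x|<1$, let
$$
\theta_0:=\frac4{1-r^2}\Big(I,\,-x,\,0,\,\frac{1+r^2}4\Big).
$$
Direct substitution shows $\theta_0\in\mathcal K_\bullet$. Hence $\mathcal K_\bullet^h\ne\emptyset$ whenever $h\le h_0:=(16\kappa\|\theta_0\|)^{-1}$.

### 4.3 Identifying the Dynamics by a Single Convex Program

Let $\tilde y_1,\dots,\tilde y_m\in\mathbb R^n$ be arbitrary targets, such as the measurements or a smoothed version of them. For $\lambda>0$, consider
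$$
\min_{\theta\in\mathcal K^h_\bullet}\ \frac1m\sum_{i=1}^m|P_\theta(x_i)\tilde y_i-g(x_i)|^2+\lambda\|\theta\|^2. \tag{8}
$$

**Theorem 3.** *Suppose that $\mathcal K_\bullet^h\neq\emptyset$, as is the case for $h\le h_0$. Then the following hold.*

*i) Problem (8) has a unique solution $\hat\theta$. It is obtained from a semidefinite program with $O(m+|\mathcal Z|)$ variables, for fixed $n$.*

*ii) The estimate $\hat f:=f_{\hat\theta}$ belongs to $\mathcal S_\bullet(\Omega)$. In case R, the origin is exponentially stable for $\hat f$ and $\Omega\subseteq\Omega_{\rm ROA}(\hat f)$.*

*iii) For every $\theta\in\mathcal K_\bullet$ with $16\kappa h\|\theta\|\le1$,*
$$
\|\tilde y-\hat f\|_m^2+\lambda\|\hat\theta\|^2\le4\|P_\theta\|_\infty^2\,\|\tilde y-f_\theta\|_m^2+4\lambda\|\theta\|^2. \tag{9}
$$

*Proof.* The cost is continuous and strongly convex, and the feasible set is nonempty, closed and convex. So there is a unique minimizer.

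Apart from $\|\theta\|$, the problem involves only finitely many bounded linear functionals of $\theta$. These are $\tau$, $c$, the entries of $\mathrm Dg(0)$, and the entries of $S$, $\mathrm DS$ and $g$ at the data points and grid points. Let $\mathcal V$ be the span of their Riesz representers. For the function components, the representers are kernel sections and their first derivatives, where $\mathcal F$ has the kernel $k(x,x')-k(x,0)k(0,x')/k(0,0)$.

Orthogonal projection onto $\mathcal V$ preserves these functionals and does not increase $\|\theta\|$. It therefore preserves (7) and does not increase the cost, so $\hat\theta\in\mathcal V$. After introducing a variable $\nu\ge\|\theta\|$ in place of $\|\theta\|$ in (7), the constraints on $\mathcal V$ are linear inequalities, linear matrix inequalities and one second-order cone constraint. The cost is convex quadratic. This proves i).

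Part ii) follows from Theorems 1 and 2.

For iii), note that $P_\theta(x_i)\tilde y_i-g(x_i)=P_\theta(x_i)(\tilde y_i-f_\theta(x_i))$. Since $P_{\hat\theta}\succeq I$, the left-hand side of (9) is at most the optimal cost. By Theorem 2, the point $2\theta$ is feasible, and its cost is at most the right-hand side. ∎

**Remark 3.** For exact data from any $f\in\mathcal S_\bullet(\Omega)$ and a fixed, sufficiently fine grid, (9) gives $\|\hat f-f\|_m=O(\sqrt\lambda)$. There is no discretization error.

### 4.4 Removing the Assumption on the Lyapunov Function

Now let $y_i=f(x_i)+\xi_i$. The points $x_i$ are deterministic, and the stacked noise vector has mean zero and covariance at most $\sigma^2I$. With the raw measurements as targets, the expected cost in (8) would contain a noise term that depends on $P_\theta$ and does not decay with $m$. We therefore set
$$
\lambda=\lambda_m:=m^{-2s/(2s+n)},\qquad\tilde y:=K(K+m\lambda I)^{-1}y,\qquad K:=[k(x_i,x_j)]_{i,j=1}^m, \tag{10}
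$$
where the smoother acts on each coordinate. The following bound is standard. We include the proof because we need it uniformly in the sampling points.

**Proposition 4.** *We have $\mathbb E\|\tilde y-f\|_m^2\le C(\|f\|_{H^s}^2+\sigma^2)\lambda_m$, where $C$ depends only on $n$ and $k$.*

*Proof.* The mean of $\tilde y$ consists of the values of the minimizer of $\|u-f\|_m^2+\lambda\|u\|_{H^s}^2$. Comparing with $u=f$ bounds the squared bias by $\lambda\|f\|_{H^s}^2$. If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $K/m$, the variance is at most
$$
\frac{n\sigma^2}m\sum_j\Big(\frac{\mu_j}{\mu_j+\lambda}\Big)^2.
$$

The map $u\mapsto m^{-1/2}(u(x_i))_i$ sends the unit ball of the scalar space $H^s$ onto an ellipsoid with semi-axes $\sqrt{\mu_j}$. If $\mu_j>0$, this ellipsoid contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$. Covering it requires at least $2^j$ balls of half that radius, so the entropy bound gives $\mu_j\le Cj^{-2s/n}$. The sum above is therefore $O(\lambda^{-n/(2s)})$. Finally, $\lambda_m^{-n/(2s)}/m=\lambda_m$. ∎

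Next, we introduce changes of coordinates. Let $\chi(x):=1-|x|^2$. For a polynomial vector field $p$ with $p(0)=0$, the time-one map of $\dot x=\chi(x)p(x)$ is a smooth diffeomorphism of $\mathcal X$ that fixes the origin and $\partial\mathcal X$. Enumerate the maps obtained from rational coefficients as $\psi_1=\mathrm{id},\psi_2,\dots$, and write $\psi_*f:=(\mathrm D\psi\,f)\circ\psi^{-1}$. The next proposition uses the classical device of transporting a local construction along the flow (see, e.g., [18]).

**Proposition 5.** *For every $f\in\mathcal S_{\exp}(\Omega)$, there is $j$ such that $(\psi_j)_*f\in\mathcal S_{\rm R}(\psi_j(\Omega))$.*

*Proof.* Since $\mathrm Df(0)$ is Hurwitz, there are a positive definite quadratic form $Q$ and $c>0$ such that $\{Q\le c\}\subset\mathcal X^o$ and $\nabla Q^{\mathsf T}f\le-|x|^2$ on this set. Let $\varphi_t$ be the flow of $\chi f$, which consists of $C^2$ diffeomorphisms of $\mathcal X$.

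The forward $f$-orbit of each $x\in\Omega$ has compact closure in $\mathcal X^o$, on which $\chi$ has a positive lower bound. Hence $\varphi_t(x)\to0$. The set $\{Q<c\}$ is open and forward invariant, and $\Omega$ is compact. So $\varphi_T(\Omega)\subset\{Q<c\}$ for some positive integer $T$.

A flow preserves its generator, and therefore
$$
(\varphi_T)_*f=\frac{\chi}{\chi\circ\varphi_T^{-1}}\,f\qquad\text{on }\mathcal X^o.
$$
Thus $(\varphi_T)_*f$ satisfies (3) on $\{Q\le c\}$, with $V=Q$ and some $\epsilon>0$.

Let $p\to f$ in $C^2(\mathcal X)$ through rational polynomial fields vanishing at the origin. The time-$T$ map $\psi$ of $\chi p$ is the time-one map of $\chi Tp$, so it is one of the $\psi_j$. By continuous dependence for the variational equations, $\psi\to\varphi_T$ and $\psi^{-1}\to\varphi_T^{-1}$ in $C^2$. Hence $\psi_*f\to(\varphi_T)_*f$ in $C^1$, and $\psi_*f\in\mathcal F$. For $p$ close enough to $f$, we have $\psi(\Omega)\subset\{Q<c\}$, and by (1) the field $\psi_*f$ satisfies (3) on $\{Q\le c\}$ with $\epsilon/2$. ∎

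Fix sequences $N_m\to\infty$ and $h_m\to0$ with $N_m\ge1$ and $0<h_m\le h_0$. Both may converge arbitrarily slowly. The *general estimator* is defined as follows.

1. For each $j\le N_m$, solve (8) in case R with mesh $h_m$, weight $\lambda_m$, set $\psi_j(\Omega)$, points $\psi_j(x_i)$ and targets $\mathrm D\psi_j(x_i)\tilde y_i$. Discard the infeasible programs. The program with $j=1$ is always feasible.
2. Transform each solution $\hat\theta_j$ back by $\hat f_j:=(\psi_j^{-1})_*f_{\hat\theta_j}$.
3. Return as $\hat f$ the first $\hat f_j$ that minimizes $\|\tilde y-\hat f_j\|_m^2+\lambda_m\|\hat f_j\|_{H^s}^2$.

**Theorem 6.** *i) For every data set, the general estimator returns $\hat f\in\mathcal S_{\exp}(\Omega)$.*

*ii) Let $f\in\mathcal S_{\exp}(\Omega)$ and $\delta\in(0,1)$. There are $C$ and $m_0$, independent of the sampling points, such that for each $m\ge m_0$, with probability at least $1-\delta$,*
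$$
\|\hat f-f\|_m^2\le C\,m^{-2s/(2s+n)},\qquad\|\hat f\|_{H^s}\le C. \tag{11}
$$
*If every point of $\mathcal X$ is within $d_0m^{-1/n}$ of a sampling point, then on the same event $\|\hat f-f\|_{L^2}^2\le Cm^{-2s/(2s+n)}$, where $C$ and $m_0$ now also depend on $d_0$.*

*iii) Let $f\in\mathcal S_\bullet(\Omega)$, and write $f=f_\theta$ with $\theta\in\mathcal K_\bullet$. Then the bounds in ii) hold for the single program (8), with (10) and any fixed $h\le(16\kappa\|\theta\|)^{-1}$. The constants depend on $f$ only through a bound on $\|\theta\|$.*

*Proof.* By Theorem 3, $f_{\hat\theta_j}\in\mathcal S_{\exp}(\psi_j(\Omega))$. The map $\psi_j$ conjugates $\hat f_j$ to this field and preserves $\mathcal X^o$ and the origin. This proves i).

For ii), take $j$ from Proposition 5. By Theorem 1, applied to the set $\psi_j(\Omega)$, we have $(\psi_j)_*f=f_\theta$ for some $\theta\in\mathcal K_{\rm R}$. Choose $m_0$ such that $j\le N_m$ and $16\kappa h_m\|\theta\|\le1$ for $m\ge m_0$. The $j$-th program is then feasible.

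By Proposition 4 and Markov's inequality, $\|\tilde y-f\|_m^2\le C_1\lambda_m$ with probability at least $1-\delta$. We work on this event. In the $j$-th program, the residuals of $f_\theta$ are $\mathrm D\psi_j(x_i)(\tilde y_i-f(x_i))$, so the right-hand side of (9) is at most $C_2\lambda_m$. It follows that the mean squared residual of $f_{\hat\theta_j}$ is at most $C_2\lambda_m$, and that $\|\hat\theta_j\|^2\le C_2$.

Since $P_{\hat\theta_j}\succeq I$, the last bound and the facts in Section 2 bound $\|f_{\hat\theta_j}\|_{H^s}$. Transforming back by the fixed map $\psi_j$ gives
$$
\|\tilde y-\hat f_j\|_m^2+\lambda_m\|\hat f_j\|_{H^s}^2\le C_3\lambda_m .
$$
The selected field satisfies the same inequality, and (11) follows by the triangle inequality. The $L^2$ bound follows from (2) applied to $\hat f-f$, because $m^{-2s/n}\le\lambda_m$.

For iii), use the same argument with $\psi_j=\mathrm{id}$ and no selection. Both $\|f\|_{H^s}$ and $\|P_\theta\|_\infty$ are bounded in terms of $\|\theta\|$. ∎

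**Remark 4.** The exponent cannot be improved. For $B>2\|\theta_0\|$, the class $\{f_\theta\mid\theta\in\mathcal K_\bullet,\ \|\theta\|\le B\}$ contains a ball of $\mathcal F$ around $-x$. The classical minimax lower bound for regression with Gaussian noise [16] therefore applies to it.

**Remark 5.** Part ii) is asymptotic, and we give no bound on the first useful index $j$. The proof of Proposition 5 shows that a sufficiently accurate preliminary model supplies suitable coordinates, in which even a quadratic certificate exists. For systems with a star-shaped certificate, part iii) shows that no search over coordinates is needed and that the number of constraints need not grow with $m$.

### 4.5 Maximality of the Star-Shaped Class

We now ask whether a different convex formulation could represent more systems. In this subsection, $\Omega=\mathcal X$.

An *implicit model* is a pair $(M,g)\in H^s(\mathcal X,\mathbb R^{n\times n})\times\mathcal F$, standing for $M(x)\dot x=g(x)$. The matrix $M$ need not be symmetric. We call the model *admissible* if

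* $M$ is invertible on $\mathcal X$,
* the origin is a Lyapunov stable equilibrium of $M^{-1}g$, and
* $M^{-1}g$ has no other equilibrium and no periodic orbit in $\mathcal X$.

Any well-posed model whose stable origin attracts $\mathcal X$ is admissible. When its constraint is imposed at every point, the convex formulation in [1] has the feasible set
$$
\mathcal Q:=\{(P,g)\mid P\in\mathbb S^n,\ P\succeq I,\ g\in\mathcal F,\ x^{\mathsf T}g(x)\le-|x|^2\text{ on }\mathcal X\}.
$$
By Theorem 1, the set $\{(P_\theta,g)\mid\theta\in\mathcal K_{\rm L}\}$ is a convex set of admissible models that contains $\mathcal Q$ and represents exactly $\mathcal S_{\rm L}(\mathcal X)$. The next theorem shows that this cannot be improved. It does not assume that the competing formulation uses Lyapunov functions.

**Theorem 7.** *Let $\mathcal C\supseteq\mathcal Q$ be a convex set of admissible implicit models. Then, for every $(M,g)\in\mathcal C$, the field $M^{-1}g$ lies in the $C^1$-closure of $\mathcal S_{\rm L}(\mathcal X)$.*

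*Proof.* *Step 1: two sign conditions.* If $v^{\mathsf T}b>0$, the matrix
$$
B=\frac{bb^{\mathsf T}}{v^{\mathsf T}b}+I-\frac{vv^{\mathsf T}}{|v|^2}
$$
is positive definite and satisfies $Bv=b$. Whenever we use such a matrix, we take $\ell>0$ with $\ell B\succeq I$.

Suppose that $v^{\mathsf T}M(x_0)v<0$, and take $B$ with $Bv=-M(x_0)v$. Combine $(M,g)$ and $(\ell B,-x)\in\mathcal Q$ with the weights $\frac\ell{\ell+1}$ and $\frac1{\ell+1}$. The resulting matrix is singular at $x_0$, which contradicts admissibility.

Suppose that $x_0^{\mathsf T}g(x_0)>0$, and take $B$ with $Bx_0=g(x_0)$. The same combination of $(M,g)$ and $(I,-\ell Bx)\in\mathcal Q$ has an equilibrium at $x_0\ne0$, again a contradiction. Thus $v^{\mathsf T}M(x)v\ge0$ and $x^{\mathsf T}g(x)\le0$ for all $v$ and $x$.

Fix $t\in(0,1)$ and define
$$
M_t:=(1-t)M+tI,\qquad g_t:=(1-t)g-tx,\qquad F:=M_t^{-1}g_t-tx,\qquad\omega(x):=M_t(x)^{\mathsf T}x .
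$$
The model $(M_t,g_t)$ belongs to $\mathcal C$. Its linearization therefore has no eigenvalue with positive real part, and $\mathrm DF(0)$ is Hurwitz. The sign conditions give
$$
\omega^{\mathsf T}x\ge t|x|^2,\qquad\omega^{\mathsf T}F=x^{\mathsf T}g_t-t\,\omega^{\mathsf T}x\le-t|x|^2. \tag{12}
$$

*Step 2: there are no descending loops.* Let $U:=\mathcal X^o\setminus\{0\}$. Call a nonconstant polygonal path in $U$ *descending* if $\omega(x)^{\mathsf T}e<0$ at every point $x$ of each closed edge, where $e$ is the direction of that edge.

Suppose that a closed descending polygon exists, and parametrize it by arc length. Near each of its points $x$, the linear function $\omega(x)^{\mathsf T}(\cdot)$ strictly decreases along it. By compactness, the parametrization is injective on all intervals of some fixed length. There is thus a shortest closed subpath, and it is a simple closed descending polygon.

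Mollify the periodic parametrization of this polygon on a small scale, obtaining a smooth closed curve $\gamma$ in $U$. Its velocity is a convex combination of the directions of nearby edges, so $\omega(\gamma)^{\mathsf T}\gamma'<0$. The monotonicity just used makes $\gamma$ injective on intervals of a fixed length, and uniform closeness to the simple polygon makes it injective globally.

Extend $\gamma'$ to a smooth vector field near this embedded curve, and glue it to $-x$ with a cutoff function. By (12), this gives a smooth field $w$ on $\mathcal X$ that equals $-x$ near the origin, has $\gamma$ as a periodic orbit, and satisfies $\omega^{\mathsf T}w\le-a|x|^2$ for some $a>0$. Put
$$
g':=\frac{\ell M_tw-(1-t)g}t\in\mathcal F .
$$
By (1), $x^{\mathsf T}g'\le-|x|^2$ for large $\ell$, so $(I,g')\in\mathcal Q$. Then
$$
(1-t)(M,g)+t(I,g')=(M_t,\ell M_tw)\in\mathcal C .
$$
This model has the vector field $\ell w$, which has a periodic orbit. The contradiction shows that no closed descending polygon exists.

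*Step 3: monotone functions.* Fix $\rho\in(0,1)$ and a point $p$ with $0<|p|\le\rho$. We construct a smooth function $W_p$ on $\{|x|\le\rho\}$, vanishing near the origin, such that
$$
\nabla W_p^{\mathsf T}F\le0,\qquad\nabla W_p^{\mathsf T}x\ge0,\qquad\nabla W_p(p)^{\mathsf T}F(p)<0. \tag{13}
$$

Let $I^-$ be the set of points from which a descending polygon leads to $p$, and let $I^+$ be the set of points reached from $p$ by one. Both sets are open, and they are disjoint by Step 2. Inward radial segments are descending, so $p$ lies in the closure of each.

The set $I^+$ contains a punctured neighborhood of the origin. To see this, let $\eta:=t/(2\|M_t\|_\infty)$. Consider spirals $\gamma(r)=e^{-r}|p|u(r)$, where $u$ starts at $p/|p|$ and follows a great circle at a constant speed of at most $\eta$. By (12),
$$
\omega(\gamma)^{\mathsf T}\gamma'\le-t|\gamma|^2+\eta\|M_t\|_\infty|\gamma|^2<0 .
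$$
These spirals reach every $y$ with $0<|y|\le e^{-\pi/\eta}|p|$, and sufficiently fine inscribed polygons are descending. Hence the indicator function $\mathbf 1$ of $I^-$, equal to one on $I^-$ and zero elsewhere, vanishes on $\{|x|\le2r_0\}$ for some $r_0\in(0,|p|/2)$.

By (12) and uniform continuity, there is $\delta>0$ with $2\delta<\min(r_0,1-\rho)$ such that $\omega(y)^{\mathsf T}e<0$ whenever
$$
r_0\le|x|\le\rho,\qquad|y-x|<2\delta,\qquad\min(|e-F(x)|,\,|e+x|)\le\delta .
$$
For such $x$ and $e$, every segment of direction $e$ in the ball of radius $2\delta$ around $x$ is descending. If its end point lies in $I^-$, so does its starting point. The distributional derivative $\partial_e\mathbf 1$ is therefore a nonpositive measure on that ball.

Let $W_p$ be the convolution of $\mathbf 1$ with a smooth mollifier that is positive on $\{|x|<\delta\}$ and zero elsewhere. Then $W_p$ vanishes on $\{|x|\le r_0\}$, and the first two inequalities of (13) hold.

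Suppose that the third fails. Then $\partial_{F(p)}\mathbf 1=0$ on the open ball of radius $\delta$ around $p$. For $|e|\le\delta$, this measure is the average of the nonpositive measures $\partial_{F(p)+e}\mathbf 1$ and $\partial_{F(p)-e}\mathbf 1$, so both vanish there. Hence $\partial_e\mathbf 1=0$ for all $e$, and $\mathbf 1$ is almost everywhere constant on the ball. This is impossible, because the ball meets both open sets $I^-$ and $I^+$. Thus (13) holds.

*Step 4: the Lyapunov function.* Since $\mathrm DF(0)$ is Hurwitz, there are a positive definite quadratic form $Q$ and $\beta\in(0,\rho)$ with $\nabla Q^{\mathsf T}F\le-|x|^2$ for $|x|\le\beta$. By (13) and compactness, some finite sum $W$ of the functions $W_p$ satisfies $\nabla W^{\mathsf T}F<0$ on $\{\beta\le|x|\le\rho\}$. For large $\ell$, the function $V:=Q+\ell W$ satisfies
$$
\nabla V^{\mathsf T}F\le-|x|^2,\qquad x^{\mathsf T}\nabla V\ge2Q(x),\qquad|x|\le\rho .
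$$
So $V(\rho x)$ is a star-shaped certificate for $F(\rho x)/\rho$, and this field belongs to $\mathcal S_{\rm L}(\mathcal X)$. As $\rho\to1$ and then $t\to0$, these fields converge to $M^{-1}g$ in $C^1$. ∎

**Remark 6.** Affine images of convex sets are convex. Theorem 7 therefore also covers formulations with any number of auxiliary variables, provided that $(M,g)$ depends affinely on them. It makes no claim about convex families that do not contain $\mathcal Q$.

## 5 Examples

We give two analytical examples. The first separates the star-shaped class from the class treated in [1]. The second shows that one convex extension of $\mathcal Q$ cannot represent all stable systems.

**A system without a convex Lyapunov function.** Let $n=2$ and $\Omega=\{|x|\le1/5\}$. With $V=\frac12(x_1^2+x_2^2+1600x_1^2x_2^2)$ and $\epsilon>0$, consider the damped oscillator
$$
\dot x_1=\partial_2V-\epsilon x_1,\qquad\dot x_2=-\partial_1V-\epsilon x_2. \tag{14}
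$$
We have $x^{\mathsf T}\nabla V\ge|x|^2$ and $\dot V\le-\epsilon|x|^2$. Moreover, $2V\le0.68$ on $\Omega$ and $2V\ge1$ on $\partial\mathcal X$. The system thus belongs to $\mathcal S_{\rm L}(\Omega)\cap\mathcal S_{\rm R}(\Omega)$, and the single program (8) identifies it at the rate (11).

Let $p=(0.05,0.05)$. For $\epsilon=0$, the trajectory from $p$ is the closed curve $2V=0.015$, which lies in the interior of $\Omega$. At four positive times it visits $(\pm b,0)$ and $(0,\pm b)$, where $b=\sqrt{0.015}>0.1$. So $p$ lies in the interior of the convex hull of four later points of its own trajectory. By Grönwall's inequality, this remains true for every Lipschitz field uniformly close to the undamped one.

A function that strictly decreases along such a trajectory cannot be convex. Hence, for small $\epsilon$, the system (14) is at positive uniform distance from all Lipschitz systems with a convex strict Lyapunov function on $\Omega$. In particular, estimates that carry the quadratic certificate of [1] cannot converge to it uniformly.

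**A stable system outside every convex extension.** Let $x_0=(\frac12,0,\dots,0)$. Let $\psi$ rotate the first two coordinates of $x-x_0$ by an angle that depends smoothly on $|x-x_0|$, equals $\pi$ near $x_0$, and vanishes for $|x-x_0|\ge\frac14$. The field $f:=(\psi^{-1})_*(-x)$ is smoothly conjugate to $-x$ on $\mathcal X$, and $f(x)=2x_0-x$ near $x_0$.

If $u$ is continuous and uniformly small, Brouwer's theorem gives a point near $x_0$ with $x=x_0+u(x)/2$, that is, $f(x)+u(x)=x$. At this point every star-shaped function increases along $f+u$. (For convex Lyapunov functions, this obstruction is discussed in [13].) So $f$ lies outside the closure of $\mathcal S_{\rm L}(\mathcal X)$, and by Theorem 7 no admissible convex extension of $\mathcal Q$ represents it. The general estimator of Theorem 6 still identifies it, for every $\Omega\subset\mathcal X^o$.

## 6 Conclusion

The quadratic Lyapunov function in [1] can be replaced by an arbitrary star-shaped one without losing convexity, and this is the limit of convex extension by implicit models. The resulting finite-dimensional program certifies the prescribed subset of the ROA for every data set and attains the optimal rate with a fixed number of constraints. A slowly growing family of such programs attains the same rate for all exponentially stable systems in the hypothesis space.

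The results require Sobolev smoothness $s>n/2+2$, and the error constants depend on the size of a certificate for the true system. As in [1], the grid grows exponentially with the dimension. We have not evaluated the method numerically, and an efficient choice of coordinates from sparse data remains open.
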